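# Sharp generalization bounds for classification with supervised manifold learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervised manifold learning method embeds the training samples so that the classes are separated, and classifies new samples through an interpolator. Vural and Guillemot proved that the error decays exponentially when the interpolator is regular enough relative to the margin and all small balls carry enough mass. We replace their result by bounds that are tight. Our main theorem bounds the test error of every Lipschitz interpolator, at fixed confidence, by $\hat R+O(\sqrt{\hat R\hat\kappa/n}+\hat\kappa/n)$. Here $\hat R$ is the fraction of the $n$ training samples that violate the margin, and $\hat\kappa$ is the value of a convex quadratic program on their neighborhood graph. The bound has no logarithmic factor, needs no lower bound on the mass of balls, and holds for all margins at once. The parameter $\hat\kappa$ never exceeds the packing number of the sample, and it can stay bounded when the covering number, packing number and fat-shattering dimension are exponential in the dimension. We prove matching lower bounds and, for each distribution, determine the exponent at which the worst-case error decays.

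**Keywords:** Manifold learning, classification, out-of-sample extensions, margin bounds, doubly stochastic matrices

## 1. Introduction

Nonlinear supervised dimensionality reduction computes coordinates for the training samples only. Any finite set of distinct labeled samples can be separated in this way. The quality of the resulting classifier therefore depends on the interpolator that extends the embedding to new data.

Vural and Guillemot (2015) made this dependence quantitative. Consider $n$ training samples of class $m$, drawn from a measure that gives mass at least $\eta_\delta$ to every ball of radius $\delta$ centered in its support. Suppose that in the $d$-dimensional embedding, averages of any $Q$ samples of each class are linearly separated with margin $\gamma$, and that the interpolator is $L$-Lipschitz. Their main theorem states that if $L\delta+\sqrt d\,\epsilon\le\gamma/2$ and $n>Q/\eta_\delta$, then a test sample $x$ of class $m$ satisfies

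$$
P(\hat C(x)\ne m)\le \exp\Big(-\frac{2(n\eta_\delta-Q)^2}{n}\Big)+2d\exp\Big(-\frac{Q\epsilon^2}{2L^2\delta^2}\Big). \tag{1}
$$

They give variants for nearest-neighbor classification and for radial basis function (RBF) interpolators. Örnek and Vural (2017) later based a learning algorithm on the nearest-neighbor variant.

The first term of (1) becomes small only when $n$ is of order $Q/\eta_\delta+1/\eta_\delta^2$, and the second does not decrease with $n$ when the other parameters are fixed. Moreover, $\eta_\delta$ is unknown to the learner, and one rare cluster can make it arbitrarily small. General margin theory avoids $\eta_\delta$, at the price of a covering number, a packing number or a fat-shattering dimension. This includes the recent optimal uniform convergence theorem of Alon et al. (2026). Our aim is to find what a margin and a Lipschitz constant actually guarantee.

In Section 2, we associate with the training samples the smallest squared Frobenius norm $\hat\kappa$ of a doubly stochastic matrix supported on their neighborhood graph. We show that this number controls the test error of all interpolators simultaneously. We also prove exponential bounds that strengthen (1) and its variants under weaker hypotheses. We then compare these results with the literature, and give examples in which the gain is exponential in the intrinsic dimension.

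In Section 3, we show that the bounds are tight. For two classes, the worst-case error under the margin hypothesis is of order $(Q+K)/n$, where $K$ is the packing number of the support at scale exactly $\gamma/(2L)$. For a fixed distribution, we find the exponential rate of the worst-case error and the threshold on $\gamma/(2L)$ at which exponential decay begins. Section 4 concludes the paper.

## 2. Error bounds for supervised embeddings

### 2.1 Notation and setting

There are $M\ge2$ classes in a Hilbert space $H$, and we fix one class $m$. Its distribution $\nu$ is a Borel probability measure concentrated on a separable support $\mathcal M$. Its training samples $X=(x_1,\dots,x_n)$, $n\ge2$, are i.i.d. from $\nu$. Nothing is assumed about the samples of the other classes.

Let $B_\delta(x)$ be the open ball of radius $\delta$ around $x$, and let $\eta_\delta=\inf_{x\in\mathcal M}\nu(B_\delta(x))$. The packing number $\mathcal P(\delta,S)$ is the largest number of points of $S$ with pairwise distances at least $\delta$. We write $a_+=\max(a,0)$ and $\mathrm{kl}(a,p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$.

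A *learning rule* outputs a map $f:H\to\mathbb R^d$ that is $L$-Lipschitz on $\mathcal M$, with $L>0$, and a classifier $\hat C$. The embedding of a training sample is its image under $f$. All these objects may depend on the training data in any measurable way. We consider two classifiers, and define for each the margin $\gamma_i$ of the sample $x_i$.

*Linear classifier.* Given unit vectors $\omega_l$ and offsets $b_l$, let $g_l(x)=\omega_l^Tf(x)+b_l$ for $l\neq m$. The label $m$ is returned when $g_l(x)>0$ for all $l\neq m$. We set $\gamma_i=2\min_l g_l(x_i)$.

*Nearest-neighbor classifier.* The label is that of an embedded training sample closest to $f(x)$. We let $\gamma_i$ be the distance from $f(x_i)$ to the nearest embedded training sample of another class.

The test error and the empirical margin error are

$$
R=\nu\{x:\hat C(x)\ne m\},\qquad \hat R(\gamma)=\tfrac1n\,\#\{i:\gamma_i<\gamma\}.
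$$

Thus $\mathbb E R$ is the probability bounded in (1).

**Definition 1.** Let $1\le Q\le n$. A linear classifier has *$Q$-mean margin* $\gamma$ if, for each $l\ne m$, the average of $2g_l(x_i)$ over any $Q$ distinct indices is at least $\gamma$. A nearest-neighbor classifier has $Q$-mean margin $\gamma$ if the average of any $Q$ of the $\gamma_i$ is at least $\gamma$. A learning rule is *$(Q,r)$-admissible*, for $r>0$, if its output always has $Q$-mean margin $2Lr$.

The $Q$-mean margin is due to Vural and Guillemot (2015), and the hypotheses of (1) imply $(Q,\delta)$-admissibility. If the margin condition holds only on some event, our bounds for admissible rules apply to the probability that this event occurs and $x$ is misclassified.

### 2.2 Out-of-sample interpolation with Lipschitz functions

We first introduce the complexity parameter.

**Definition 2.** For $\delta>0$, let

$$
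\hat\kappa_\delta=\min\Big\{\sum_{i,j=1}^nW_{ij}^2\;:\;W\text{ is doubly stochastic, and } W_{ij}=0\text{ if }\|x_i-x_j\|\ge\delta\Big\},
$$

and let $\kappa_\delta=\mathbb E\hat\kappa_\delta$.

The identity matrix is feasible, and the minimum is the value of a convex quadratic program. Hence $\hat\kappa_\delta$ can be computed in polynomial time from the neighborhood graph, and any feasible matrix gives an upper bound. If the graph is a disjoint union of $K$ cliques, then $\hat\kappa_\delta=K$. In general, we may regard $\hat\kappa_\delta$ as an effective number of clusters at scale $\delta$.

**Lemma 3.** *For all $\delta>0$ and $t>0$, the following hold.*

1. $1\le\hat\kappa_\delta\le\mathcal P(\delta,X)$.
2. $P\big(\sqrt{\kappa_\delta}>\sqrt{\hat\kappa_\delta}+\tfrac52\sqrt t\big)\le e^{-t}$.
3. *Let $k\ge0$ be a symmetric Borel function that vanishes when $\|x-y\|\ge\delta$ and satisfies $\int k(x,y)\,d\nu(y)=1$ for $\nu$-almost every $x$. Then $\kappa_\delta\le6\iint k^2\,d\nu\,d\nu$.*

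Appendix A.1 contains the proof. The next lemma, proved in Appendix A.2, is the central step. It compares $\nu$ with the sample without partitioning the support or covering a class of functions.

**Lemma 4.** *For each $\delta>0$ there is a function $T_\delta\ge0$ of the sample such that every bounded Borel function $\ell:\mathcal M\to[0,\infty)$ satisfies*

$$
\int\ell\,d\nu\le\frac1n\sum_{i=1}^n\ \sup_{\mathcal M\cap B_\delta(x_i)}\ell+\frac{T_\delta}{\sqrt n}\,\|\ell\|_{L^2(\nu)}. \tag{2}
$$

*Moreover, $\mathbb ET_\delta^2\le\kappa_\delta$, and $P(T_\delta>\sqrt{\kappa_\delta}+\sqrt{2t})\le e^{-t}$ for all $t>0$.*

We can now state the main result.

**Theorem 5.** *Let $0<\tau<1$. For an $L$-Lipschitz interpolator, either classifier, and a scale $r>0$, write $\hat R=\hat R(2Lr)$ and consider the inequality*

$$
R\le\hat R+\beta\sqrt{\frac{\hat R}{n}}+\frac{\beta^2}{n}. \tag{3}
$$

1. *For fixed $r$, with probability at least $1-\tau$, (3) holds for all $d$, $L$, interpolators and classifiers, with*
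$$\beta=\sqrt{\kappa_r}+\sqrt{2\log(1/\tau)}.$$
2. *With probability at least $1-\tau$, (3) holds for all $r>0$ and all $d$, $L$, interpolators and classifiers, with*
$$\beta=2\sqrt{\hat\kappa_r}+7\sqrt{\log(13/\tau)}.$$
3. *For fixed $r$ and any learning rule, (3) holds with $\beta=\sqrt{\kappa_r}$ when $R$ and $\hat R$ are replaced by their expectations. In particular, with $v=(M-1)(Q-1)$, every $(Q,r)$-admissible rule satisfies*
$$
P(\hat C(x)\ne m)\le\frac{v+\sqrt{v\kappa_r}+\kappa_r}{n}. \tag{4}
$$

See Appendix A.3 for the proof. In part 2, the right side of (3) depends only on observed quantities and $L$. The learner may therefore choose the embedding, the interpolator and the margin by minimizing it. The training samples need not be separable, and the embedding dimension plays no role.

Part 3 removes the condition $n>Q/\eta_\delta$. For example, let $M=2$ and let $\nu$ be uniform on $K$ distant points. Then (1) needs a sample size of order at least $QK+K^2$ to be small, whereas (4) needs order $Q+K$. If the masses are unequal, (1) deteriorates, while (4) still holds with $\kappa_r\le K$.

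### 2.3 Exponential decay of the error

For a fixed distribution and large $n$, the error of an admissible rule can be far smaller than (4). For $0<q<1$, define

$$
I(q,r)=\inf_{z\in\mathcal M}\ \inf_{s\ge r}\ \sup_{\lambda\ge0}\Big\{-\lambda q(s-r)-\log\int e^{-\lambda(s-\|u-z\|)_+}\,d\nu(u)\Big\}, \tag{5}
$$

and put $I(0,r)=-\log(1-\eta_r)$. These quantities take values in $[0,\infty]$ and are nondecreasing in $r$.

**Theorem 6.** *Consider a $(Q,r)$-admissible rule. If $Q-1\le n\eta_r$, then*

$$
P(\hat C(x)\ne m)\le\exp\Big(-n\,\mathrm{kl}\Big(\frac{Q-1}n,\eta_r\Big)\Big). \tag{6}
$$

*If $Q\le q(n-1)$ with $0<q<1$, then, whatever the value of $\eta_r$,*

$$
P(\hat C(x)\ne m)\le n\,e^{-(n-1)I(q,r)}. \tag{7}
$$

The proof is in Appendix A.4. By Pinsker's inequality, the right side of (6) at $r=\delta$ is smaller than the first term of (1). Thus the second term of (1), and the quantity $\sqrt d\,\epsilon$ in its hypothesis, can both be deleted. The remaining exponent also improves. For $Q=n\eta_\delta/2$, the first term of (1) is $e^{-n\eta_\delta^2/2}$, while (6) is at most $e^{-n\eta_\delta/8}$. We show in Section 3.2 that the exponent in (7) is the best possible.

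The nearest-neighbor variant of (1) assumes that embedded samples of different classes are more than $\gamma$ apart, together with a bound on the within-class spread. The first assumption and $L\delta\le\gamma/2$ already give $(1,\delta)$-admissibility. So (6) yields the bound $(1-\eta_\delta)^n$ without the second assumption.

### 2.4 Application to RBF interpolators

Suppose that each coordinate of $f$ has the form $\sum_jc_j\,\phi(\|x-z_j\|)$, where $\phi$ is $L_\phi$-Lipschitz and $\sum_j|c_j|\le\mathcal C$. By the triangle inequality, each coordinate is $\mathcal CL_\phi$-Lipschitz. This gives the following.

**Corollary 7.** *Theorems 5 and 6 hold for RBF interpolators with $L=\sqrt d\,\mathcal CL_\phi$. In particular, if the $Q$-mean margin is $\gamma$ and $\sqrt d\,\mathcal CL_\phi\delta\le\gamma/2$, then the rule is $(Q,\delta)$-admissible.*

The RBF theorems of Vural and Guillemot require at least $\sqrt d\,\mathcal C(L_\phi\delta+\epsilon)\le\gamma/2$. Their bounds contain the term $2N\exp(-(Q-1)\epsilon^2/(2L_\phi^2\delta^2))$, where $N$ is the total number of training samples. Corollary 7 removes both $\epsilon$ and this term.

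### 2.5 Discussion of the bounds in relation to earlier work

*Bounds from covers and partitions.* Margin bounds for Lipschitz classifiers in terms of covering numbers or the doubling dimension go back to von Luxburg and Bousquet (2004) and Gottlieb et al. (2014). Xu and Mannor (2012) partition the space into $K$ cells on which the loss is nearly constant, and obtain a deviation of order $\sqrt{K/n}$. Kawaguchi et al. (2022) replace $K$ by the number of occupied cells times $\log K$. In our setting the cells must have diameter at most $r$. For cells of diameter less than $r$, Lemma 3 shows that $\hat\kappa_r$ is at most the number of occupied cells, whatever the partition.

The difference can be exponential even on a sphere. Let $\nu$ be uniform on the unit sphere $S^D$, let $r\le1$, and let $\theta\le\pi/3$ be the angle subtended by a chord of length $r$. The kernel $k=\eta_r^{-1}\mathbf 1\{\|x-y\|<r\}$ gives $\kappa_r\le6/\eta_r$. By the spherical isodiametric inequality (see Böröczky and Sagmeister, 2020), a cell of diameter $r$ has at most the mass of a cap of angular radius $\theta/2$. Since

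$$
\int_0^\theta\sin^{D-1}\!s\,ds=2\int_0^{\theta/2}(2\sin s\cos s)^{D-1}ds\ge3^{D/2}\int_0^{\theta/2}\sin^{D-1}\!s\,ds,
$$

this mass is at most $3^{-D/2}\eta_r$. Most samples are thus alone in their cells until $n$ is of order $3^{D/2}/\eta_r$. Theorem 5 is informative once $n$ is a large constant times $1/\eta_r$.

*Bounds from shattering dimensions.* The fat-shattering dimension of the 1-Lipschitz functions on $\mathcal M$ at scale $r/2$ equals $\mathcal P(r,\mathcal M)$ (Ashlagi et al., 2026). Alon et al. (2026) prove, for general function classes, uniform convergence at the optimal scale with a sample size of order the fat-shattering dimension divided by the squared accuracy. They also treat $\varepsilon$-nets with margin and covers of partial concept classes. This is the closest general result, and we claim no novelty for additive deviations of order $\sqrt{\mathcal P(r,\mathcal M)/n}$.

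Theorem 5 goes further in two ways. First, its deviation decreases with $\hat R$ down to order $\hat\kappa_r/n$, with no logarithm. Such a bound cannot follow from a shattering dimension alone, because $\varepsilon$-nets for general VC classes require a logarithmic factor (Komlós et al., 1992).

Second, $\hat\kappa_r$ can be much smaller than even the packing number of the sample. The following example adapts one of Maurer (2022). Let $x\in\mathbb R^D$ have a uniform direction and an independent norm uniform on $[0,1)$, and take $r=5/4$. Divide the ball into the shells $\{(j-1)/4\le\|x\|<j/4\}$, $j=1,\dots,4$. Put $k(x,y)=4$ if the shell indices of $x$ and $y$ sum to $5$, and $k(x,y)=0$ otherwise. Lemma 3 gives

$$\kappa_r\le24\qquad\text{for all } n \text{ and } D.$$

On the other hand, two points of norm at least $0.9$ are more than $r$ apart unless the inner product of their directions exceeds $1/30$. By the standard bound on spherical caps, this has probability at most $e^{-D/1800}$. Hence $\mathcal P(r,\mathcal M)$ is exponential in $D$, and $\mathcal P(r,X)$ is of order $n$ up to exponentially large $n$. Moving an arbitrarily small mass to one distant point also makes $\eta_r$ arbitrarily small, while the same argument gives $\kappa_r\le30$.

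*Bounds for particular learners.* Optimal sample complexities for margin classes and partial concept classes (Ashlagi et al., 2026; Zou, 2026) concern the best learner, whereas here the learner is arbitrary. Bounds of the shape (3) are known for compressed nearest-neighbor rules, with logarithmic factors (Gottlieb and Kontorovich, 2015) and without them (Hanneke and Kontorovich, 2021).

When $\hat R=0$ and $r$ is fixed, our problem reduces to bounding the missing mass in a metric space (Maurer, 2022). Stable compression then already gives an error of order $(\text{size of a greedy net}+\log(1/\tau))/n$, and the net size may be smaller or larger than $\hat\kappa_r$. When $\hat R>0$, the samples to be covered depend on $f$, and that argument does not apply directly. Theorem 5 covers all values of $\hat R$ and all interpolators.

*Origin of the tools.* Doubly stochastic normalization in the Frobenius norm was used for clustering by Zass and Shashua (2006). The form of our minimizer is familiar from quadratically regularized transport (Blondel et al., 2018). The proof of Lemma 3(1) is related to the greedy proof of Turán's theorem. The use of exchangeability in Lemma 4 is in the spirit of Haussler et al. (1994), and the concentration steps follow the entropy method (Maurer, 2012; Boucheron et al., 2013).

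Inequality (6) rests on the usual Chernoff bound for nearest-neighbor distances (see Singh and Póczos, 2016). The quantity behind (7) is a distance to a measure (Chazal et al., 2011), whose deviations were studied by Chazal et al. (2015). We handle it with the variational formula of Rockafellar and Uryasev (2000).

## 3. Tightness of the error bounds

We now ask whether the margin and the Lipschitz constant could give more. Let $\mathcal E_n(\nu;Q,r)$ be the supremum of $P(\hat C(x)\ne m)$ over all $(Q,r)$-admissible rules with two classes and a linear classifier.

All constructions in this section use $d=1$, $L=1$, and the classifier that returns $m$ when $f(x)>0$. The second class has a support disjoint from $\mathcal M$ and is mapped to $-r$. It therefore suffices to specify $f$ on $\mathcal M$.

### 3.1 Lower bounds for finite samples

**Theorem 8.** *Let $\mu_1,\dots,\mu_K$, $K\ge2$, be probability measures whose supports are at mutual distance at least $r$. Let $v\ge0$ be an integer, $0<\tau\le1/80$, $t=\log(1/\tau)$, and $n\ge4(v+K+t)$. There is a mixture $\nu$ of the $\mu_j$ for which, with probability at least $\tau$, some 1-Lipschitz interpolator satisfies $\hat R(2r)\le v/n$ and*

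$$
R\ge\hat R(2r)+\frac{\sqrt{v(K+t)}+K+t}{100\,n}.
$$

Appendix B.1 contains the proof. Given any set $S$ with $2\le\mathcal P(r,S)<\infty$, we may take the $\mu_j$ to be point masses on a largest $r$-separated subset. Every distribution on $S$ has $\hat\kappa_r\le K=\mathcal P(r,S)$. So both deviation terms of (3), including their dependence on the confidence, are optimal up to absolute constants for the worst distribution on $S$.

The upper and lower bounds use the same scale $r$. This matters because a constant factor in the scale can change the packing number by a factor exponential in the dimension. The same agreement holds under the $Q$-mean margin hypothesis, as we prove in Appendix B.2.

**Theorem 9.** *Let $S\subset H$ be compact and contain two points at distance at least $2r$. Let $K=\mathcal P(r,S)$ and $n\ge\max(Q,K)$. Then*

$$
\frac{Q+K-2}{8n}\le\sup_{\nu(S)=1}\mathcal E_n(\nu;Q,r)\le\frac{3(Q+K-1)}{2n}.
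$$

### 3.2 The exact exponent for a fixed distribution

For $0<q<1$, let

$$
\rho_q=\sup_{z\in\mathcal M}\ \sup_{s\ge0}\Big\{s-\frac1q\int(s-\|u-z\|)_+\,d\nu(u)\Big\}.
$$

The inner supremum is the mean distance from $z$ to the nearest fraction $q$ of the mass of $\nu$.

**Theorem 10.** *Fix $\nu$ and $r>0$. Suppose either that $0<q<1$ and $Q_n=\lfloor q(n-1)\rfloor$, or that $q=0$ and $1\le Q_n=o(n)$. Write $\mathcal E_n=\mathcal E_n(\nu;Q_n,r)$. Then*

$$
I(q,r)\le\liminf_{n\to\infty}\frac{-\log\mathcal E_n}{n}\le\limsup_{n\to\infty}\frac{-\log\mathcal E_n}{n}\le\lim_{r'\downarrow r}I(q,r').
$$

*In particular, the limit exists and equals $I(q,r)$ for all but countably many $r$. If $q>0$ and $\mathcal M$ has diameter $0<\Theta<\infty$, then moreover:*

1. *for $r>\rho_q$, we have $I(q,r)\ge2q^2(r-\rho_q)^2/\Theta^2>0$;*
2. *for $r<\rho_q$, we have $\liminf_n\mathcal E_n>0$.*

See Appendix B.3 for the proof. The theorem locates the tradeoff between separation and regularity. If $\gamma/(2L)$ exceeds $\rho_q$, every admissible rule has exponentially small error. If it is below $\rho_q$, the error need not tend to zero at all.

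**Remark.** Vural and Guillemot also require every training sample to lie strictly on the correct side of the hyperplane. When $\nu$ has no atoms, our constructions can be made to satisfy this by replacing $f$ with $\max\{f,\zeta-\mathrm{dist}(\cdot,X)\}$ for small $\zeta>0$. This function is 1-Lipschitz and positive on $X$, and no margin decreases. Its test error tends to that of $f$ as $\zeta\to0$.

## 4. Conclusions

We have bounded the test error of supervised embeddings by a quantity that can be computed from the training samples and the Lipschitz constant of the interpolator. The bound is optimal up to absolute constants in the worst case over each support. Under the $Q$-mean margin hypothesis, we have also found the exact error exponent of each distribution, apart from countably many scales.

The lower bounds concern general Lipschitz interpolators with a linear classifier. Smaller families, such as Gaussian RBF interpolators of a fixed width, may admit better bounds. We have not tested experimentally whether minimizing (3) leads to better embeddings.

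## Appendix A. Proofs for Section 2

For a positive random variable $Y$, let $\mathrm{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. Let $Z$ be a bounded function of independent variables $x_1,\dots,x_n$. We use two results from Boucheron et al. (2013, Theorems 4.10 and 6.6). For real $\lambda$,

$$
\mathrm{Ent}(e^{\lambda Z})\le\sum_i\mathbb E\,\mathrm{Ent}_i(e^{\lambda Z}), \tag{8}
$$

where $\mathrm{Ent}_i$ is the entropy with respect to $x_i$ alone. Also, if $Z_i$ does not depend on $x_i$ and $\psi(s)=e^s-1-s$, then

$$
\mathrm{Ent}(e^{\lambda Z})\le\sum_i\mathbb E\big[e^{\lambda Z}\,\psi(-\lambda(Z-Z_i))\big]. \tag{9}
$$

### A.1 Proof of Lemma 3

Write $i\sim j$ if $\|x_i-x_j\|<\delta$, so that $i\sim i$. Put $Z=\hat\kappa_\delta$. By strict convexity the minimizer $W$ is unique, and hence symmetric.

The constraints are linear, so there are Lagrange multipliers $a_i,b_j$ with $W_{ij}\ge a_i+b_j$ for $i\sim j$, and with equality when $W_{ij}>0$. Average this relation with its transpose and set $h=(a+b)/2$. We obtain

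$$
W_{ij}=(h_i+h_j)_+\quad(i\sim j),\qquad Z=\sum_{i,j}W_{ij}(h_i+h_j)=2\sum_ih_i\le\sum_iW_{ii}. \tag{10}
$$

**Part 1.** The squares in each row of $W$ sum to at least $1/n$, so $Z\ge1$.

For the upper bound, repeatedly select a remaining index $i$ with the largest $W_{ii}$, and delete all remaining $j\sim i$, including $i$. Each index $j$ deleted at this step satisfies $W_{jj}\le W_{ij}$. Indeed, if $W_{jj}>0$, then $h_i\ge h_j>0$ and $W_{ij}=h_i+h_j\ge2h_j=W_{jj}$. The diagonal entries deleted in one step therefore sum to at most $\sum_jW_{ij}=1$.

The selected samples have pairwise distances at least $\delta$, so there are at most $\mathcal P(\delta,X)$ steps. The claim follows from (10).

**Part 2.** Let $Z_i$ be the value of the program after $x_i$ is deleted. Put $\Delta_i=Z-Z_i$ and $w_i=W_{ii}\in[0,1]$. We first show that

$$
-2\sum_{j\ne i}W_{ij}w_j\le\Delta_i\le w_i(2-w_i). \tag{11}
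$$

Delete row and column $i$ of $W$, and add $W_{ij}$ to the $j$-th diagonal entry for each $j\ne i$. The result is feasible for $Z_i$. Its squared norm is

$$
Z-w_i^2-\sum_{j\ne i}W_{ij}^2+2\sum_{j\ne i}W_{ij}w_j,
$$

which proves the left inequality.

For the right inequality, let $W'$ be feasible for $Z_i$. By (10), for $j,l\ne i$,

$$
(W'_{jl})^2\ge2W'_{jl}W_{jl}-W_{jl}^2\ge2W'_{jl}(h_j+h_l)-W_{jl}^2.
$$

Summing, and using $2h_i\le w_i$, gives

$$
Z_i\ge4\sum_{j\ne i}h_j-(Z-w_i^2)=Z-4h_i+w_i^2\ge Z-2w_i+w_i^2.
$$

Now let $0<\theta\le1$. We use $\psi(s)\le s^2/(2(1-s/3))$ for $0\le s<3$, and $\psi(s)\le s^2/2$ for $s\le0$. If $\Delta_i\ge0$, then (11) gives

$$
\psi(\theta\Delta_i)\le\frac{\theta^2w_i^2(2-w_i)^2}{2(1-2w_i/3)}\le2\theta^2w_i^2.
$$

If $\Delta_i<0$, then (11) and the Cauchy–Schwarz inequality give $\psi(\theta\Delta_i)\le2\theta^2\sum_jW_{ij}w_j^2$. Hence

$$
\sum_i\psi(\theta\Delta_i)\le4\theta^2\sum_iw_i^2\le4\theta^2Z.
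$$

Let $G(\theta)=-\log\mathbb Ee^{-\theta Z}$. Inequality (9) with $\lambda=-\theta$ now reads $G-\theta G'\le4\theta^2G'$. Thus $(4+1/\theta)G(\theta)$ is nondecreasing on $(0,1]$, and it tends to $\kappa=\kappa_\delta$ as $\theta\to0$. By Markov's inequality,

$$
P(Z<b^2)\le\exp\Big(\theta b^2-\frac{\theta\kappa}{1+4\theta}\Big),\qquad 0<\theta\le1.
$$

If $\sqrt\kappa\le\frac52\sqrt t$, the claim is trivial. Otherwise, take $b=\sqrt\kappa-2\sqrt t$ and $\theta=\sqrt t/(2b)\le1$. Then $1+4\theta=\sqrt\kappa/b$, and the exponent equals $-t$. This proves part 2.

**Part 3.** Put $V_{ij}=k(x_i,x_j)/(n-1)$ for $i\ne j$, $V_{ii}=0$, and $s_i=\sum_jV_{ij}$. Conditionally on $x_i$, the variable $s_i$ is an average of $n-1$ independent variables with mean one. Therefore both $\mathbb E\|V\|_F^2$ and $\mathbb E\sum_i(s_i-1)^2$ are at most $\frac n{n-1}\iint k^2$.

Define $U_{ij}=V_{ij}/\max(1,s_i,s_j)$ for $i\ne j$, and $U_{ii}=1-\sum_{j\ne i}U_{ij}\geq 0$. This matrix is feasible. Since $V_{ij}/\max(1,s_i)-U_{ij}\le U_{ij}(s_j-1)_+$ for $j\ne i$, we have

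$$
U_{ii}\le(1-s_i)_++\sum_{j\ne i}U_{ij}(s_j-1)_+.
$$

The off-diagonal part of $U$ is symmetric and nonnegative with row sums at most one, so it is a contraction in the Euclidean norm. Hence $\sum_iU_{ii}^2\le2\sum_i(s_i-1)^2$. It follows that

$$
\kappa_\delta\le\mathbb E\|U\|_F^2\le\frac{3n}{n-1}\iint k^2\le6\iint k^2. \qquad\blacksquare
$$

### A.2 Proof of Lemma 4

We average the optimal matrix over the sample to obtain a deterministic kernel, and then use this kernel to smooth the empirical measure.

**The kernel.** The minimizer $W(x_1,\dots,x_n)$ depends only on the neighborhood graph, so it is a Borel function. By uniqueness, permuting the samples permutes its rows and columns. For $x,y\in\mathcal M$, define

$$
k(x,y)=(n-1)\,\mathbb E\,W_{12}(x,y,x_3,\dots,x_n),\qquad w(x)=\mathbb E\,W_{11}(x,x_2,\dots,x_n).
$$

The function $k$ is bounded, nonnegative and symmetric, and it vanishes when $\|x-y\|\ge\delta$. Since the first row of $W$ sums to one, exchangeability gives

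$$
\int k(x,y)\,d\nu(y)=1-w(x)\le1\qquad\text{for every }x. \tag{12}
$$

By Jensen's inequality and exchangeability,

$$
n\int w^2\,d\nu+\iint k^2\,d\nu\,d\nu\le n\,\mathbb EW_{11}^2+n(n-1)\,\mathbb EW_{12}^2=\kappa_\delta. \tag{13}
$$

**Inequality (2) and the second moment.** Put

$$
u(y)=\frac1n\sum_ik(x_i,y),\qquad T=T_\delta=\sqrt n\,\|(1-u)_+\|_{L^2(\nu)}.
$$

Write $\int\ell\,d\nu=\int\ell u\,d\nu+\int\ell(1-u)\,d\nu$. By (12) and the support property of $k$, the first integral is at most the first term on the right of (2). Since $\ell\ge0$, the Cauchy–Schwarz inequality bounds the second integral by $\|\ell\|_{L^2(\nu)}T/\sqrt n$. This proves (2).

For each $y$, the variable $u(y)$ has mean $1-w(y)$ and variance at most $\frac1n\int k(x,y)^2d\nu(x)$. Hence (13) gives

$$
\mathbb ET^2\le n\,\mathbb E\int(1-u)^2d\nu\le\kappa_\delta.
$$

**The effect of one sample.** Let $T^{(i)}$ be the value of $T$ after $x_i$ is replaced by an independent copy $x_i'$, and let $\mathbb E'$ denote expectation over that copy. We claim that

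$$
\sum_i\mathbb E'(T-T^{(i)})_+^2\le1. \tag{14}
$$

This is clear if $T=0$. Otherwise, let $a=(1-u)_+/\|(1-u)_+\|_{L^2(\nu)}$ and $\bar a(x)=\int k(x,y)a(y)\,d\nu(y)\ge0$. Then $T=\sqrt n\int a(1-u)\,d\nu$. The same expression with the modified $u$ is at most $T^{(i)}$. Thus

$$
T-T^{(i)}\le\frac{\bar a(x_i')-\bar a(x_i)}{\sqrt n}\le\frac{\bar a(x_i')}{\sqrt n}.
$$

By the Cauchy–Schwarz inequality, (12) and the symmetry of $k$,

$$
\int\bar a^2\,d\nu\le\iint k(x,y)a(y)^2\,d\nu(y)\,d\nu(x)\le\int a^2d\nu=1.
$$

This proves (14).

**The tail bound.** Let $F$ be a bounded random variable and $F'$ an independent copy. Let $\mathbb E_s$ and $\mathrm{Var}_s$ refer to the law of $F$ tilted by $e^{sF}$. Differentiating $\log\mathbb Ee^{sF}$ twice gives

$$
\frac{\mathrm{Ent}(e^F)}{\mathbb Ee^F}=\int_0^1s\,\mathrm{Var}_s(F)\,ds,\qquad \mathrm{Var}_s(F)=\mathbb E_s\mathbb E_s'(F-F')_+^2.
$$

The tilted laws increase stochastically with $s$, and $(F-F')_+^2$ is nondecreasing in $F$ and nonincreasing in $F'$. So $\mathrm{Var}_s(F)\le\mathbb E_1\mathbb E_0'(F-F')_+^2$ for $0\le s\le1$. We obtain

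$$
\mathrm{Ent}(e^F)\le\tfrac12\,\mathbb E\big[e^F(F-F')_+^2\big].
$$

Apply this to each term of (8) with $F=\lambda T$, $\lambda>0$. By (14), $\mathrm{Ent}(e^{\lambda T})\le\frac{\lambda^2}2\mathbb Ee^{\lambda T}$. Equivalently, $\lambda^{-1}\log\mathbb Ee^{\lambda T}$ has derivative at most $1/2$. Integrating from $0$ gives $\log\mathbb Ee^{\lambda(T-\mathbb ET)}\le\lambda^2/2$. The tail bound follows from Markov's inequality and $\mathbb ET\le\sqrt{\kappa_\delta}$. $\blacksquare$

### A.3 Proof of Theorem 5

Let $A\subset\mathcal M$ be the set of misclassified points. For both classifiers,

$$
\gamma_i\le2L\|x-x_i\|\qquad\text{for all }x\in A\text{ and all }i. \tag{15}
$$

For the linear classifier, some $g_l(x)$ is nonpositive, and $g_l$ is $L$-Lipschitz on $\mathcal M$. For the nearest-neighbor classifier, some embedded sample $y$ of another class satisfies $\|f(x)-y\|\le\|f(x)-f(x_i)\|$, so $\|f(x_i)-y\|\le2L\|x-x_i\|$.

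By (15), the ball $B_r(x_i)$ meets $A$ only if $\gamma_i<2Lr$. Taking $\ell=\mathbf 1_A$ in (2) yields

$$
R\le\hat R(2Lr)+T_r\sqrt{R/n} \tag{16}
$$

for all interpolators and classifiers simultaneously. For nonnegative numbers, $R\le\hat R+b\sqrt R$ implies $\sqrt R\le\sqrt{\hat R}+b$, and hence $R\le\hat R+b\sqrt{\hat R}+b^2$. Thus (3) holds whenever $\beta\ge T_r$. Part 1 now follows from Lemma 4.

For part 3, take expectations in (16). The Cauchy–Schwarz inequality gives $\mathbb ER\le\mathbb E\hat R+\sqrt{\kappa_r\mathbb ER/n}$, and we conclude in the same way. For an admissible linear rule, each $g_l$ is below $Lr$ on at most $Q-1$ samples, so $n\hat R\le(M-1)(Q-1)$. For an admissible nearest-neighbor rule, $n\hat R\le Q-1$. This proves (4).

For part 2, let $t=\log(13/\tau)$ and $t_j=t+j^2/49$. Both $\hat\kappa_r$ and $\kappa_r$ are nonincreasing in $r$. The sets $J_j=\{r:j\le\sqrt{\kappa_r}<j+1\}$, $j\ge1$, are therefore deterministic intervals that cover $(0,\infty)$.

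For each nonempty $J_j$, choose sequences $r_l^-,r_l^+$ in $J_j$ such that every $r\in J_j$ lies in $[r_l^-,r_l^+]$ for all large $l$. By Lemmas 3 and 4, for each $l$ the inequalities

$$
T_{r_l^-}\le j+1+\sqrt{2t_j},\qquad j\le\sqrt{\hat\kappa_{r_l^+}}+\tfrac52\sqrt{t_j} \tag{17}
$$

hold with probability at least $1-2e^{-t_j}$. By Fatou's lemma, they hold for infinitely many $l$ with at least the same probability. The probability that this fails for some $j$ is at most

$$
2e^{-t}\sum_{j\ge1}e^{-j^2/49}\le7\sqrt\pi\,e^{-t}<\tau.
$$

Outside this event, let $r\in J_j$, and choose $l$ such that (17) holds and $r_l^-\le r\le r_l^+$. Since $\sqrt{t_j}\le\sqrt t+j/7$, the second inequality of (17) gives $j\le\frac{14}9\big(\sqrt{\hat\kappa_r}+\frac52\sqrt t\big)$. Using $\sqrt t>1.6$, the first gives

$$
T_{r_l^-}\le\Big(1+\frac{\sqrt2}7\Big)j+1+\sqrt{2t}\le2\sqrt{\hat\kappa_r}+7\sqrt t.
$$

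Apply (16) at the scale $r_l^-$ and use $\hat R(2Lr_l^-)\le\hat R(2Lr)$. $\blacksquare$

### A.4 Proof of Theorem 6

Fix $z\in\mathcal M$. Let $d_i=\|x_i-z\|$, and let $\hat\rho(z)$ be the average of the $Q$ smallest $d_i$. Suppose that $z$ is misclassified. In the linear case, some $g_l(z)\le0$, so $g_l(x_i)\le Ld_i$ for all $i$. In the nearest-neighbor case we have (15). Averaging over the $Q$ nearest samples gives $\hat\rho(z)\ge r$ in both cases. This event does not involve $f$, and by Fubini's theorem

$$
P(\hat C(x)\ne m)\le\int P(\hat\rho(z)\ge r)\,d\nu(z).
$$

If $\hat\rho(z)\ge r$, then at most $Q-1$ samples lie in $B_r(z)$. Their number is binomial with success probability at least $\eta_r$, so Chernoff's bound gives (6).

For every real $s$, we have $d_i\ge s-(s-d_i)_+$, and hence

$$
\hat\rho(z)\ge s-\frac1Q\sum_{i=1}^n(s-d_i)_+. \tag{18}
$$

Equality holds when $s$ is the $Q$-th smallest distance. Thus, if $\hat\rho(z)\ge r$, there is an index $j$ such that

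$$
d_j\ge r,\qquad\sum_{i\ne j}(d_j-d_i)_+\le Q(d_j-r)\le q(n-1)(d_j-r).
$$

Conditionally on $d_j=s\ge r$, the sum has $n-1$ i.i.d. terms. By Chernoff's bound and (5), this event has probability at most $e^{-(n-1)I(q,r)}$. A union bound over $j$ proves (7). $\blacksquare$

## Appendix B. Proofs for Section 3

We use the fact that if a binomial distribution has an integer mean, then this mean is a median (Kaas and Buhrman, 1980).

### B.1 Proof of Theorem 8

Let $S_j$ be the support of $\mu_j$, and let $n_j$ be the number of samples in it. For a union $A$ of sets $S_j$, let $f_A=\min\{\mathrm{dist}(\cdot,A),r\}$, with $f_\emptyset\equiv r$. This interpolator has $R=\nu(A)$, and $n\hat R(2r)$ is the number of samples in $A$.

Let $J=K-1$ and $b=\max(J,t)$, so that $b\ge(K+t)/3$. It suffices to find, with probability at least $\tau$, a set $A$ containing at most $v$ samples such that

$$
n\big(R-\hat R(2r)\big)\ge\frac{\sqrt{vb}+b}{32}. \tag{19}
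$$

**Case $J\ge t$.** Let $a=\max(1,v/J)$, so that $Ja\le n/4$. Give weight $a/n$ to each of $\mu_1,\dots,\mu_J$, and the remaining weight to $\mu_K$. Let $A$ be the union of those $S_j$, $j\le J$, for which $n_j<a$. It contains no sample if $a=1$, and at most $Ja=v$ samples otherwise. The left side of (19) equals $Y=\sum_{j\le J}(\xi_j)_+$, where $\xi_j=a-n_j$.

Each $\xi_j$ is centered, with variance $\sigma^2\ge a/2\ge1/2$ and fourth moment at most $3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb E|\xi_j|\ge\sigma/\sqrt5$. Hence $\mathbb EY\ge J\sigma/\sqrt{20}$, while $\mathbb EY^2\le J^2\sigma^2$. By the Paley–Zygmund inequality, with probability at least $1/80$,

$$
Y\ge\frac{\mathbb EY}2\ge\frac{J\sqrt a}{13}\ge\frac{\sqrt{vJ}+J}{26}.
$$

**Case $t>J$.** Let $s=\sqrt{t/32}$ and $p=(\sqrt v+s)^2/n\le1/2$. Take $\nu=p\mu_1+(1-p)\mu_2$ and $A=S_1$. On the event $E=\{n_1\le v\}$, the left side of (19) is at least $2s\sqrt v+s^2$, so (19) holds.

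If $p$ were replaced by $p_0=v/n$, then $E$ would have probability at least $1/2$. The data processing inequality for relative entropy therefore gives

$$
\frac12\log\frac1{P(E)}-\log2\le n\,\mathrm{kl}(p_0,p)\le\frac{n(p-p_0)^2}{p(1-p)}\le8s^2=\frac t4.
$$

Thus $P(E)\ge\frac14e^{-t/2}\ge\tau$. $\blacksquare$

### B.2 Proof of Theorem 9

The upper bound follows from (4) with $v=Q-1$, from $\kappa_r\le K$, and from $\sqrt{vK}\le(v+K)/2$.

For the lower bound we give two constructions. First, take $K$ points of $S$ with pairwise distances at least $r$. Give mass $1/n$ to each of the first $K-1$ points, and the remaining mass to the last. Let $A$ consist of the points that do not occur in the sample, and use the function $f_A$ of Appendix B.1. Every training sample has margin $2r$, so the rule is admissible. Its expected error is at least

$$
\frac{K-1}n\Big(1-\frac1n\Big)^n\ge\frac{K-1}{4n}.
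$$

Second, take $z,z'\in S$ with $\|z-z'\|\ge2r$, and let $j=\lfloor Q/2\rfloor$. Give mass $j/n$ to $z$, and the rest to $z'$. If $z$ occurs at most $j$ times in the sample, use $f=\|\cdot-z\|$. Otherwise, use $f\equiv r$. In the first case, the average of $f$ over any $Q$ samples is at least $2r(Q-j)/Q\ge r$, so the rule is admissible. That case has probability at least $1/2$, so the expected error is at least $j/(2n)\ge(Q-1)/(4n)$.

The larger of these two bounds is at least their average. $\blacksquare$

### B.3 Proof of Theorem 10

For $q>0$, the first inequality follows from (7). For $q=0$, it is trivial if $\eta_r=0$. If $\eta_r>0$, it follows from (6), since $\mathrm{kl}((Q_n-1)/n,\eta_r)\to-\log(1-\eta_r)$.

For the last inequality, fix $z\in\mathcal M$ and $\epsilon>0$, and use the notation of Appendix A.4. Consider the rule that outputs $f=\|\cdot-z\|-\epsilon$ if $\hat\rho(z)\ge r+\epsilon$, and $f\equiv r$ otherwise. It is admissible, and in the first case it misclassifies every point of $\mathcal M\cap B_\epsilon(z)$. Therefore

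$$
\mathcal E_n\ge\nu(B_\epsilon(z))\;P\big(\hat\rho(z)\ge r+\epsilon\big). \tag{20}
$$

The first factor is positive because $z$ is in the support, and it does not depend on $n$. Put $r'=r+2\epsilon$.

If $q=0$, the probability in (20) is at least $(1-\nu(B_{r'}(z)))^n$. Taking logarithms and optimizing over $z$ bounds the upper limit by $I(0,r')$.

If $q>0$, fix $s\ge r'$. Since $Q_n/n\to q$, we have $nq(s-r')\le Q_n(s-r-\epsilon)$ for all large $n$. By (18), the event in (20) then contains the event

$$
\frac1n\sum_i(s-d_i)_+\le q(s-r').
$$

Cramér's theorem for half-lines (Dembo and Zeitouni, 1998, Corollary 2.2.19) states that, for bounded i.i.d. variables $\xi_i$ and any real $c$,

$$
\lim_{n\to\infty}-\frac1n\log P\Big(\frac1n\sum_i\xi_i\le c\Big)=\sup_{\lambda\ge0}\big\{-\lambda c-\log\mathbb Ee^{-\lambda\xi_1}\big\}.
$$

Apply it with $\xi_i=(s-d_i)_+$ and $c=q(s-r')$, and take the infimum over $z$ and $s$. The upper limit is again at most $I(q,r')$.

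Letting $\epsilon\to0$ proves the chain of inequalities. Its two ends agree for all but countably many $r$, because $I(q,\cdot)$ is monotone.

Now suppose that $r>\rho_q$. For $z\in\mathcal M$ and $s\ge r$, the variable $\xi=(s-d_1)_+$ has mean at least $q(s-\rho_q)$, and it takes values in an interval of length $\Theta$. By Hoeffding's lemma, the expression in braces in (5) is at least $\lambda q(r-\rho_q)-\lambda^2\Theta^2/8$. Maximizing over $\lambda$ proves statement 1.

Finally, suppose that $r<\rho_q$. There are $z\in\mathcal M$, $s\ge0$ and $\epsilon>0$ with $s-\frac1q\mathbb E(s-d_1)_+>r+\epsilon$. By (18) and the law of large numbers, the probability in (20) tends to one. Hence $\liminf_n\mathcal E_n\ge\nu(B_\epsilon(z))>0$. $\blacksquare$
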